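\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Wasserstein Bounds for General Probability Flow ODEs:\\
Optimal Noise Schedules and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

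\begin{document}
\maketitle

\begin{abstract}
Gao and Zhu bounded the 2-Wasserstein error of the exponential integrator for probability flow ODEs with general noise schedules, for smooth and strongly log-concave data. We sharpen their theorem and determine the optimal iteration complexity of this sampler, with no logarithmic gap. Our bound requires neither strong log-concavity, nor smoothness, nor time regularity of the score. With exact scores, one explicit schedule reaches accuracy $\epsilon$ in $\lceil C\sqrt d/\epsilon\rceil$ steps for every centered log-concave distribution on $\R^d$ with covariance at most the identity, where $C$ is an absolute constant. Conversely, we construct one smooth, strongly log-concave product distribution on which every admissible schedule needs $c\sqrt d/\epsilon$ steps. We also find the exact order of complexity of each schedule considered by Gao and Zhu. For the variance exploding process it is $(\sqrt d/\epsilon)\log^2(\sqrt d/\epsilon)$, where their bound was $\widetilde{\mathcal O}(d^{3/2}/\epsilon^3)$.
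\end{abstract}

\section{Introduction}

A diffusion model generates samples by undoing the gradual addition of Gaussian noise to data. In the formulation of \cite{Song}, noise is added by the SDE
\begin{equation}\label{eq:sde}
\mathrm d\bx_t=-f(t)\bx_t\dd t+g(t)\dd\mathbf B_t,\qquad \bx_0\sim p_0,
\end{equation}
where $p_0$ is the data distribution on $\R^d$. We call the pair of non-negative functions $(f,g)$ the noise schedule. If $p_t$ is the density of $\bx_t$, the \emph{probability flow ODE}
\begin{equation}\label{eq:ode}
\frac{\mathrm d\tilde\bx_t}{\mathrm dt}=f(T-t)\tilde\bx_t+\frac12 g(T-t)^2\,\nabla\log p_{T-t}(\tilde\bx_t)
\end{equation}
carries $p_T$ back to $p_0$. A sampler starts from a Gaussian vector, replaces the score $\nabla\log p_t$ by an estimate, and solves \eqref{eq:ode} in $K$ steps.

Gao and Zhu \cite{GZ} analyzed the exponential integrator for \eqref{eq:ode} with general $f$ and $g$, in the 2-Wasserstein distance $\W$. They assume that $p_0$ is smooth and strongly log-concave and that the score is Lipschitz in time. For accuracy $\epsilon$, their theorem gives $K=\widetilde{\mathcal O}(\sqrt d/\epsilon)$ for several variance preserving (VP) schedules, and $\widetilde{\mathcal O}(d^{3/2}/\epsilon^3)$ or more for variance exploding (VE) schedules. They also show that, under mild conditions, no schedule makes \emph{their upper bound} better than $\widetilde{\mathcal O}(\sqrt d/\epsilon)$. That statement does not bound the true error from below.

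Later work has weakened the assumptions \cite{Kremling,Steph,VD}. For one forward process and a variant of the integrator, \cite{VD} also removes the logarithms from the upper bound. The conditions in these papers force sub-Gaussian tails, so they exclude even a product of exponential distributions. We address the following question.
\begin{center}
How many steps does the exponential integrator really need,\\
and how does the answer depend on the schedule and on the data?
\end{center}

\textbf{Our Contributions.}
\begin{itemize}
\item We prove an error bound with explicit constants for the sampler of \cite{GZ} and general $f,g$ (Theorem~\ref{thm:main}). It covers all log-concave distributions, including nonsmooth and singular ones, as well as weakly log-concave distributions. No time regularity of the score is assumed.
\item For one explicit VP schedule, the error with exact scores is at most $C\sqrt d/K$ for every centered log-concave $p_0$ with $\Cov(p_0)\preceq I_d$ (Corollary~\ref{cor:opt}). The constant is absolute. For another schedule, $d$ is replaced by the trace of the covariance, up to logarithms (Corollary~\ref{cor:trace}).
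\item We prove a lower bound $c\sqrt d/K$ on the true error (Theorem~\ref{thm:lower}). It holds for one fixed product distribution and for all admissible $f$, $g$ and $T$, even when these are tuned to that distribution. To our knowledge, it is the first lower bound of this kind for strongly log-concave data.
\item We improve the iteration bound of every example in \cite{GZ}, and show that the new orders are exact (Table~\ref{tab}). The best VE schedule is slower than the best VP schedule by a factor of order exactly $\log^2(\sqrt d/\epsilon)$.
\end{itemize}

\subsection{Related Work}

Kremling et al.\ \cite{Kremling} extend the theorem of \cite{GZ} to weakly log-concave data. St\'ephanovitch \cite{Steph} obtains the rate $\sqrt d/K$ up to logarithms for Euler-type samplers, for targets that are Lipschitz images of a Gaussian. The closest upper bound is that of Vardanyan and Dalalyan \cite{VD}. They treat the Ornstein--Uhlenbeck process and an integrator that integrates the score exactly in time. They obtain $\sqrt d/K$ without logarithms, with a constant depending on a uniform bound for posterior covariances. Corollary~\ref{cor:opt}(ii) is an analogue of their result, while part (i) lies outside their hypothesis. Koike \cite{Koike} treats general log-concave data for the stochastic DDPM sampler.

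We use several existing ideas. The rescaling that removes $f$ is standard \cite{DDIM,Karras}. Local errors are estimated in mean square along exact trajectories in \cite{BB,BD,VD}. Our energy identity is a version of the calculus for posterior expectations of Klartag and Putterman \cite{KP}. To avoid logarithms for general log-concave data we use Guan's bound \cite{Guan}, a key input to the solution of the slicing problem \cite{KL}.

Other algorithms can be faster than a first-order integrator. Examples include Heun's method \cite{VD}, collocation and Picard methods \cite{GCS,OpenAI}, and samplers with rejection steps \cite{CCDR,Settling}. Our optimality statements concern the exponential integrator and do not apply to those algorithms.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\bx\|_{L_2}=(\E\|\bx\|^2)^{1/2}$. The law of $\bx$ is $\Law(\bx)$, and $a^\pm=\max(\pm a,0)$. The vector $\bZ\sim\mathcal N(0,I_d)$ is independent of $\bx_0$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $\mathcal O$, are absolute unless stated otherwise.

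\section{Preliminaries}

Let $f,g\ge0$ be bounded and piecewise continuous on $[0,T]$, with $g>0$ almost everywhere. Put
\[
\alpha(t)=e^{-\int_0^tf(s)\dd s},\qquad v(t)=\sigma(t)^2=\int_0^t\frac{g(s)^2}{\alpha(s)^2}\dd s .
\]
Then $\bx_t$ has the law of $\alpha(t)(\bx_0+\sigma(t)\bZ)$. For $v>0$ let $q_v=e^{-U_v}$ be the density of $\bx_0+\sqrt v\,\bZ$, so that
\[
\alpha(t)\nabla\log p_t(\bx)=-\nabla U_{v(t)}(\bx/\alpha(t)).
\]

Let $\eta=T/K$ and $t_k=T-k\eta$. We write $\alpha_k,v_k,\sigma_k$ for the values at $t_k$, so $v_0>\dots>v_K=0$ and $\alpha_K=1$. Given a score estimate $\boldsymbol s_\theta$, the sampler of \cite{GZ} is
\begin{equation}\label{eq:alg}
\bu_{k+1}=\frac{\alpha_{k+1}}{\alpha_k}\bu_k+\frac12\boldsymbol s_\theta(\bu_k,t_k)\int_{t_{k+1}}^{t_k}\frac{\alpha_{k+1}}{\alpha(t)}g(t)^2\dd t,
\qquad \bu_0\sim\mathcal N(0,\alpha_0^2v_0I_d).
\end{equation}
In the variables $\by_k=\bu_k/\alpha_k$, it reads
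\begin{equation}\label{eq:y}
\by_{k+1}=\by_k+w_k\alpha_k\boldsymbol s_\theta(\bu_k,t_k),\qquad
w_k=\frac12\int_{t_{k+1}}^{t_k}\frac{\alpha(t)}{\alpha_k}v'(t)\dd t\ \ge\ \frac{v_k-v_{k+1}}2 .
\end{equation}
With exact scores, this is $\by_{k+1}=\by_k-w_k\nabla U_{v_k}(\by_k)$. The output is $\by_K=\bu_K$.

Set $R_k=\sqrt{1+v_k}$. A VE schedule has $f\equiv0$, and then $w_k=(v_k-v_{k+1})/2$. A VP schedule has $g^2=2f$, and then $\alpha_k=1/R_k$ and $w_k=R_k(R_k-R_{k+1})$.

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}\label{as:data}
The distribution $p_0$ has a finite second moment. There are a number $\lambda\ge0$ and a continuous function $m:(0,\infty)\to\R$ such that, for all $v>0$ and all $\bx$,
\[
m(v)I_d\preceq\nabla^2U_v(\bx)\preceq(\lambda+v)^{-1}I_d .
\]
\end{assumption}

The upper bound always holds with $\lambda=0$, because $I_d-v\nabla^2U_v$ is a posterior covariance divided by $v$. The function $m$ may be negative. By Pr\'ekopa's theorem, every log-concave distribution satisfies the assumption with $m\equiv0$ and $\lambda=0$. In the setting of \cite{GZ}, where $-\log p_0$ is $m_0$-strongly convex and $L_0$-smooth, the standard bounds for Gaussian convolutions give $m(v)=m_0/(1+m_0v)$ and $\lambda=1/L_0$.

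\begin{assumption}\label{as:step}
The schedule is \emph{admissible}, meaning that $w_k\le v_k-v_{k+1}$ for all $0\le k<K$.
\end{assumption}

All VE and VP schedules are admissible at every stepsize. So is any schedule with $\eta\max f\le\log2$, which is one of the stepsize conditions in \cite{GZ}. Our last assumption is the score condition of \cite{GZ}, with a separate bound for each step.

\begin{assumption}\label{as:score}
For $0\le k<K$, we have $\|\boldsymbol s_\theta(\bu_k,t_k)-\nabla\log p_{t_k}(\bu_k)\|_{L_2}\le M_k\le M$.
\end{assumption}

\subsection{Main Result}

Let $r_k=\sqrt{\lambda+v_k}$ and $\Gamma_k=\prod_{j=k}^{K-1}(1-w_jm(v_j))$, with $\Gamma_K=1$. Define
\begin{equation}\label{eq:H}
H(v)=\int\big\|I_d-(\lambda+v)\nabla^2U_v\big\|_F^2\,q_v\dd\bx,\qquad
D_k=H(v_{k+1})-H(v_k)+\int_{v_{k+1}}^{v_k}m(v)^-H(v)\dd v,
\end{equation}
where $H(0)=\limsup_{v\downarrow0}H(v)$. The proof shows that $D_k\ge0$.

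\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:data}, \ref{as:step} and \ref{as:score},
\[
\W(\Law(\bu_K),p_0)\le
\underbrace{\Gamma_0\big\|\E[\bx_0\mid\bx_T]\big\|_{L_2}}_{\text{initialization}}
+\underbrace{E_1}_{\text{discretization}}
+\underbrace{E_2}_{\text{score estimation}},
\]
where
\begin{align*}
E_1&=\sum_{k=0}^{K-1}\Gamma_{k+1}\left(\frac12\sqrt{\frac{(r_k-r_{k+1})^3D_k}{r_k}}
+\frac{\sqrt d}{r_k}\big|w_k-r_k(r_k-r_{k+1})\big|\right),\\
E_2&=\sum_{k=0}^{K-1}\Gamma_{k+1}\alpha_kw_kM_k .
\end{align*}
\end{theorem}

The numbers $D_k$ take the place of a time regularity constant. For log-concave data with $m\equiv0$ they telescope, and $\sum_kD_k\le d$. The second part of $E_1$ compares $w_k$ with the step that is exact for $\mathcal N(0,\lambda I_d)$. The initialization term contains $\E[\bx_0\mid\bx_T]$ in place of $\bx_0$. For centered log-concave data it therefore tends to zero as $\sigma(T)\to\infty$, even without strict contraction.

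\begin{remark}
The coefficients in $E_2$ are attained. For $p_0=\mathcal N(0,I_d/m_0)$, constant score errors of norms $M_k$ in a common direction translate the output by exactly $E_2$.
\end{remark}

\subsection{Examples}\label{sec:ex}

For $\beta\ge2$ and $0\le\lambda\le1/2$, let $\mathcal C(\beta,\lambda)$ be the class of distributions that have $\E\|\bx_0\|^2\le\beta d$ and satisfy Assumption~\ref{as:data} with
\[
m(v)=\frac1{1+v}-\frac{\beta}{(1+v)^2}.
\]
Subject to the moment bound, and for suitable $\beta$ and $\lambda>0$, this class contains the data considered in \cite{GZ}. It also contains Gaussian convolutions of compactly supported distributions, and smooth weakly log-concave distributions (see \cite{Kremling}). Constants in statements about $\mathcal C(\beta,\lambda)$ may depend on $\beta$, $\lambda$ and the fixed parameters of the schedule. Throughout, $N=\sqrt d/\epsilon$.

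\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
$f$&$g$&$K$ in \cite{GZ}&Exact order of $K$&$M$\\\hline\hline
$0$&$ae^{bt}$&$N^3\log N$&$N\log^2N$&$\epsilon/N$\\\hline
$0$&$(b+at)^c$&$N^{3+\frac2{2c+1}}$&$N^{1+\frac2{2c+1}}$&$\epsilon/N$\\\hline\hline
$b/2$&$\sqrt b$&$N\log^2N$&$N\log N$&$\epsilon/\log N$\\\hline
$(b+at)^\rho/2$&$(b+at)^{\rho/2}$&$N(\log N)^{\frac{\rho+2}{\rho+1}}$&$N(\log N)^{\frac1{\rho+1}}$&$\epsilon/\log N$\\\hline
\multicolumn{2}{|c|}{VP schedule \eqref{eq:cubic}}&&$N$&$\epsilon/\log N$\\\hline
\end{tabular}
\caption{Iteration complexity of \eqref{eq:alg} on $\mathcal C(\beta,\lambda)$ with $\lambda>0$, and a sufficient order of the score error. Here $a,b,\rho>0$ and $c\ge1/2$. The factors $\log(d/\epsilon)$ of \cite{GZ} are written as $\log N$.}\label{tab}
\end{table}

\textbf{Example 1.} We begin with the schedules studied in \cite{GZ}.

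\begin{corollary}\label{cor:table}
Let $\lambda>0$ and let $N$ be sufficiently large. For each of the first four rows of Table~\ref{tab}, there are $T$ and $K$, with $K$ of the order in the fourth column, such that $\W(\Law(\bu_K),p_0)\le\epsilon$ for every $p_0\in\mathcal C(\beta,\lambda)$. This holds whenever $M$ is at most a small constant times the entry in the last column.
\end{corollary}

\textbf{Example 2.} The next VP schedule removes all logarithms and needs no smoothness:
\begin{equation}\label{eq:cubic}
\sigma(t)=\Big(\frac t{1-t}\Big)^3,\qquad g^2=2f=\frac{\mathrm d}{\mathrm dt}\log(1+\sigma^2),\qquad T=\frac{K^{1/3}}{1+K^{1/3}} .
\end{equation}

\begin{corollary}\label{cor:opt}
Use the schedule \eqref{eq:cubic} with any $K\ge1$.
\begin{enumerate}
\item[(i)] If $p_0$ is centered and log-concave with $\Cov(p_0)\preceq I_d$, then for an absolute constant $C$,
\[
\W(\Law(\bu_K),p_0)\le C\sqrt d/K+KM .
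\]
\item[(ii)] If $p_0\in\mathcal C(\beta,0)$, then $\W(\Law(\bu_K),p_0)\lesssim\sqrt d/K+M\log(2K)$.
\end{enumerate}
\end{corollary}

\textbf{Example 3.} When the spectrum of the covariance decays, the dimension enters only through a logarithm.

\begin{corollary}\label{cor:trace}
Let $\vartheta>0$ and $K\ge2+\log(dK^2)$. There is an admissible, piecewise constant schedule such that every centered log-concave $p_0$ with $\tr\Cov(p_0)\le\vartheta^2$ satisfies
\[
\W(\Law(\bu_K),p_0)\le C\vartheta\log^{3/2}(dK)/K+E_2 .
\]
\end{corollary}

We now ask whether some other schedule can beat \eqref{eq:cubic}. The standard Gaussian cannot settle this, because every VP schedule integrates its flow exactly. A small perturbation of it does.

\begin{theorem}\label{thm:lower}
There are a constant $c>0$ and a smooth even density $\nu$ on $\R$, with variance one and $\frac12\le(-\log\nu)''\le2$, with the following property. Let $p_0=\nu^{\otimes d}$ and use exact scores. Then for all $d,K\ge1$ and all admissible $f,g,T$,
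\[
\W(\Law(\bu_K),p_0)\ge c\sqrt d\,\min\Big\{1,\ \frac1K+\zeta+V\Big\},
\]
where
\[
\zeta=\Big|\sigma_0\prod_{k=0}^{K-1}\Big(1-\frac{w_k}{1+v_k}\Big)-1\Big|,\qquad
V=\sum_{k=0}^{K-1}\frac{(v_k-v_{k+1})^2}{(1+v_k)^2(1+v_{k+1})^6}.
\]
\end{theorem}

The target $\nu^{\otimes d}$ belongs to both classes in Corollary~\ref{cor:opt}. On either class, with exact scores, the worst-case error of the best admissible schedule is therefore of order $\sqrt d/K$ for all $d$ and $K$. The terms $\zeta$ and $V$ give finer information about particular schedules.

\begin{corollary}\label{cor:exact}
Let $N$ be sufficiently large. Suppose that with exact scores, $\W(\Law(\bu_K),p_0)\le\epsilon$ for every $p_0\in\mathcal C(\beta,\lambda)$. For each row of Table~\ref{tab} and any choice of $T$, the number $K$ is at least a constant times the entry in the fourth column. Moreover, $K\gtrsim N\log^2N$ for every VE schedule.
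\end{corollary}

\section{Outline of the Proofs of Theorems \ref{thm:main} and \ref{thm:lower}}

In the rescaled variables, the probability flow is
\begin{equation}\label{eq:flow}
\frac{\mathrm d\bX_v}{\mathrm dv}=\frac12\nabla U_v(\bX_v),\qquad \bX_v\sim q_v .
\end{equation}
Following it to infinite noise bounds the initialization error.

\begin{proposition}\label{prop:init}
Under Assumption~\ref{as:data}, $\W(q_{v_0},\mathcal N(0,v_0I_d))\le\|\E[\bx_0\mid\bx_T]\|_{L_2}$.
\end{proposition}

Next we parametrize the flow by $r=\sqrt{\lambda+v}$. Its mean squared acceleration is controlled by the rate at which $H$ decreases.

\begin{proposition}\label{prop:energy}
Under Assumption~\ref{as:data}, for almost every $v>0$,
\[
\Big\|\frac{\mathrm d^2\bX_v}{\mathrm dr^2}\Big\|_{L_2}^2\le-H'(v)+m(v)^-H(v).
\]
\end{proposition}

Taylor's formula then bounds the error of one step, and the factors $\Gamma_k$ carry these errors to the output. This gives Theorem~\ref{thm:main}.

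For Theorem~\ref{thm:lower}, we perturb the Gaussian density by a bounded approximation of the sixth Hermite polynomial. To first order, the sampler acts on this perturbation as a quadrature rule. Two of its quadrature errors appear as separate coefficients in the output map. A suitable schedule might cancel one of them, but the arithmetic--geometric mean inequality shows that a fixed combination of the two is at least $c/K$. The condition $f\ge0$ lets us bound all higher-order terms by the first-order errors. The size of the perturbation can thus be fixed independently of $K$ and of the schedule.

\section{Conclusion}

For centered log-concave data with covariance at most the identity, the optimal iteration complexity of the exponential integrator is $\Theta(\sqrt d/\epsilon)$. Smoothness and strong log-concavity are not needed for this rate, and assuming them does not improve it. On $\mathcal C(\beta,\lambda)$ with $\lambda>0$, VE schedules lose exactly two logarithmic factors.

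Some limitations remain. As in \cite{GZ}, the score error is measured along the iterates. Our constants on $\mathcal C(\beta,\lambda)$ grow exponentially in $\beta$. We also do not know the optimal power of the logarithm in Corollary~\ref{cor:trace}.

\appendix

\section{Key Quantities}

Besides the earlier notation, the appendices use $\Delta r_k$, $h_k$ and $\Pi_k$, defined below.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Quantity&Interpretation\\\hline\hline
$v_k=\sigma_k^2$ and $w_k$ in \eqref{eq:y}&Noise variance and step after rescaling\\
$r_k=\sqrt{\lambda+v_k}$, \ $\Delta r_k=r_k-r_{k+1}$&Time variable in Taylor's formula\\
$R_k=\sqrt{1+v_k}$, \ $h_k=\log(R_k/R_{k+1})$&Scale of noisy unit-variance data\\
$\Gamma_k=\prod_{j\ge k}(1-w_jm(v_j))$&Lipschitz bound for the remaining steps\\
$\Pi_k=\prod_{j\ge k}(1-w_j/R_j^2)$&The same factor for $\mathcal N(0,I_d)$\\
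$H(v)$ and $D_k$ in \eqref{eq:H}&Energy and its dissipation in one step\\\hline
\end{tabular}
\end{center}
Admissibility gives
\begin{equation}\label{eq:adm}
1-\frac{w_k}{1+v_k}\ge\frac{1+v_{k+1}}{1+v_k},\qquad\text{and hence}\qquad \Pi_k\ge\frac1{1+v_k}.
\end{equation}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

By Assumption~\ref{as:data}, $\nabla U_v$ is globally Lipschitz, locally uniformly in $v>0$. The flow \eqref{eq:flow} therefore exists. It has marginals $q_v$ because $\partial_vq_v=\frac12\Delta q_v=-\operatorname{div}(\frac12q_v\nabla U_v)$.

Every spatial derivative of $U_v$ of positive order is a polynomial in $v^{-1/2}$ and the conditional moments of $\bZ$ given $\bx_0+\sqrt v\,\bZ$. By Jensen's inequality, it has moments of all orders under $q_v$, locally uniformly in $v>0$. The same holds for its derivative in $v$, since
\begin{equation}\label{eq:hj}
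\partial_vU_v=\tfrac12\Delta U_v-\tfrac12\|\nabla U_v\|^2 .
\end{equation}
These bounds justify the differentiations under the expectation and the integrations by parts below. In particular,
\begin{equation}\label{eq:fisher}
\E\|\nabla U_v(\bX_v)\|^2=\E\,\Delta U_v(\bX_v)\le\frac d{\lambda+v}.
\end{equation}
Thus $\bX_v$ converges in $L_2$ as $v\downarrow0$, to a vector $\bX_0\sim p_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mathrm d\bX/\mathrm dr=r\nabla U$, Taylor's formula gives
\[
\bX_{v_{k+1}}=\bX_{v_k}-r_k\Delta r_k\nabla U_{v_k}(\bX_{v_k})+\int_{r_{k+1}}^{r_k}(r-r_{k+1})\frac{\mathrm d^2\bX}{\mathrm dr^2}\dd r .
\]
We have $\mathrm dv=2r\dd r$, and $(r-r_{k+1})/r\le\Delta r_k/r_k$ on this interval. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:energy}, the $L_2$ norm of the integral is at most
\[
\Big(\int_{r_{k+1}}^{r_k}\frac{(r-r_{k+1})^2}{2r}\dd r\Big)^{1/2}D_k^{1/2}\le\frac12\sqrt{\frac{(\Delta r_k)^3D_k}{r_k}} .
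\]
For the last step, apply this with a positive lower endpoint and let that endpoint tend to $v_K=0$.

The map $\by\mapsto\by-w_k\nabla U_{v_k}(\by)$ has a symmetric Jacobian. Since $w_k\le v_k$, its eigenvalues lie in $[0,1-w_km(v_k)]$. Put $e_k=\|\by_k-\bX_{v_k}\|_{L_2}$. From \eqref{eq:y}, \eqref{eq:fisher} and Assumption~\ref{as:score},
\[
e_{k+1}\le(1-w_km(v_k))e_k+\frac12\sqrt{\frac{(\Delta r_k)^3D_k}{r_k}}+\frac{\sqrt d}{r_k}|w_k-r_k\Delta r_k|+\alpha_kw_kM_k .
\]
Couple $\by_0$ and $\bX_{v_0}$ optimally, bound $e_0$ by Proposition~\ref{prop:init}, and iterate. The theorem follows from $\W(\Law(\bu_K),p_0)\le e_K$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:init}}

By Tweedie's formula, $\bx-v\nabla U_v(\bx)=\E[\bx_0\mid\bx_0+\sqrt v\,\bZ=\bx]$. Let $n(v)$ be the $L_2(q_v)$ norm of this function. Adding noise and applying Jensen's inequality shows that $n$ is non-increasing. With $v=\sigma^2$, equation \eqref{eq:flow} gives
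\[
\frac{\mathrm d}{\mathrm d\sigma}\frac{\bX_v}{\sigma}=-\frac{\bX_v-v\nabla U_v(\bX_v)}{\sigma^2}.
\]
Hence $\|\bX_{v_0}/\sigma_0-\bX_v/\sigma\|_{L_2}\le n(v_0)/\sigma_0$ for all $\sigma>\sigma_0$. As $\sigma\to\infty$, the law of $\bX_v/\sigma$ tends to $\mathcal N(0,I_d)$ in $\W$. Multiplying by $\sigma_0$ proves the claim, because $n(v_0)=\|\E[\bx_0\mid\bx_T]\|_{L_2}$.\qed

\subsubsection{Proof of Proposition~\ref{prop:energy}}

Let $\mathcal D=\partial_v+\frac12\nabla U\cdot\nabla$ be the derivative along \eqref{eq:flow}. For a symmetric matrix field $A$, write $\nabla^*A=-\operatorname{div}A+A\nabla U$. This is the adjoint of $\nabla$ in $L_2(q_v)$. We have $\nabla^*I_d=\nabla U$, and \eqref{eq:hj} gives
\[
\mathcal D\nabla U=\tfrac12\nabla\Delta U-\tfrac12\nabla^2U\,\nabla U=-\tfrac12\nabla^*\nabla^2U .
\]
Now set $\bF=\bx-r^2\nabla U$ and $A=\nabla\bF=I_d-r^2\nabla^2U$. Then
\begin{equation}\label{eq:DF}
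\mathcal D\bF=-\tfrac12\nabla^*A,\qquad
\frac{\mathrm d^2\bX}{\mathrm dr^2}=\nabla U+2r^2\mathcal D\nabla U=\nabla^*A .
\end{equation}
Commuting $\nabla$ with $\mathcal D$ gives $\mathcal DA=\nabla\mathcal D\bF-\frac12A\nabla^2U$. Since $H(v)=\E\|A(v,\bX_v)\|_F^2$,
\[
H'(v)=2\E\langle A,\mathcal DA\rangle=-\E\|\nabla^*A\|^2-\E\tr(A^2\nabla^2U).
\]
Finally, $\E\tr(A^2\nabla^2U)\ge m(v)H(v)\ge-m(v)^-H(v)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For a product target the sampler acts separately on each coordinate, and $\W^2$ is additive over products. We may therefore take $d=1$. Write $W=\W(\Law(\bu_K),\nu)$.

\textbf{Step 1: the target.} Let $\varphi$ be the standard Gaussian density and let $(c_0,c_1,c_2,c_3)=(10,-15,6,-1)$. For small $\xi,\kappa>0$, define
\[
P(u,x)=\frac1{3\xi^6}\sum_{j=0}^3c_je^{uj^2\xi^2/2}\cos(j\xi x),\qquad \nu(x)=\varphi(x)\big(1+\kappa P(1,x)\big).
\]
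Define Hermite polynomials by $e^{u\xi^2/2+i\xi x}=\sum_n(i\xi)^n\mathrm{He}_n(u,x)/n!$. The sum $\sum_jc_jj^n$ equals $0$ for $n=0,2,4$ and equals $-360$ for $n=6$. Consequently
\begin{equation}\label{eq:P}
P=\tfrac16\mathrm{He}_6+\sum_{n\ge8,\ n\text{ even}}b_n\xi^{n-6}\mathrm{He}_n
\end{equation}
for numerical coefficients $b_n$, and $P$ is entire in $(\xi,u,x)$. Set
\begin{align*}
J(u,x)&=\partial_x\log(1+\kappa P(u,x)),\qquad G(\varrho,\tau,z)=J(\varrho\tau,\varrho z),\\
G_0(\varrho,\tau,z)&=\mathrm{He}_5(\varrho\tau,\varrho z)=\varrho^5z^5-10\varrho^4\tau z^3+15\varrho^3\tau^2z .
\end{align*}
We have $\partial_x\mathrm{He}_n=n\,\mathrm{He}_{n-1}$, and $\mathrm{He}_n(\varrho\tau,\varrho z)$ is homogeneous of degree $n$ in $(\varrho,\tau)$. Thus $G$ and $G_0$ vanish to order five on the line $\varrho=\tau=0$.

Let $\delta\in(0,1)$ be a small absolute constant, to be fixed in Step 5. By \eqref{eq:P}, we can choose first $\xi$ and then $\kappa\le\delta$ so that
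\[
\|G/\kappa-G_0\|_{C^5(\mathcal B)}\le\delta,\qquad \mathcal B=[0,2]^2\times[-2,2].
\]
For fixed $\xi$, the function $P$ and each of its derivatives are bounded on $[0,4]\times\R$. Taking $\kappa$ small enough, we may also assume that $1+\kappa P\ge\frac12$ and $|J|\le\frac18$ there, and that $\frac12\le(-\log\nu)''\le2$. Taylor's formula gives
\begin{equation}\label{eq:rem}
\|\nabla(G/\kappa-G_0)\|\le C\delta(\varrho+\tau)^4\quad\text{on }\mathcal B .
\end{equation}
Until $\delta$ is fixed, all constants are independent of $\delta$, $\xi$ and $\kappa$.

For $u\in[0,1]$ we have $\E P(1,x+\sqrt{1-u}\,\bZ)=P(u,x)$. Since $P(0,0)=\partial_x^2P(0,0)=0$, the even function $\nu$ has mass one and variance one. With $u=1/(1+v)$, the same formula shows that $q_v$ is the $\mathcal N(0,1+v)$ density multiplied by $1+\kappa P(u,ux)$. Hence
\begin{equation}\label{eq:score}
-U_v'(x)=-ux+uJ(u,ux).
\end{equation}

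\textbf{Step 2: removing the Gaussian part.} Put
\[
\chi_k=\frac{w_k}{1+v_k},\qquad \tau_0=\frac1{\sigma_0},\qquad \tau_{k+1}=\frac{\tau_k}{1-\chi_k},\qquad \varrho_k=\frac1{(1+v_k)\tau_k}.
\]
Let $\Delta_k=\tau_{k+1}-\tau_k=\chi_k\tau_{k+1}$, and note that $\zeta=|1/\tau_K-1|$. By \eqref{eq:score}, the variables $z_k=\tau_k\by_k$ satisfy
\begin{equation}\label{eq:z}
z_{k+1}=z_k+\Delta_kG(\varrho_k,\tau_k,z_k),\qquad z_0=z\sim\mathcal N(0,1).
\end{equation}
Since $G(0,0,z)=0$, this recursion also holds for $k=-1$ if we set $\tau_{-1}=\varrho_{-1}=0$, $\Delta_{-1}=\tau_0$ and $z_{-1}=z$. In the rest of the proof, sums without limits run over $-1\le k<K$.

In the variables $\tau=(1+v)^{-1/2}$ and $Y=\tau\bX_v$, the exact flow \eqref{eq:flow} becomes
\[
Y'(\tau)=G(\tau,\tau,Y(\tau)),\qquad Y(0)=z .
\]
This vector field is smooth, bounded and Lipschitz in $Y$ for $\tau\in[0,2]$. Letting $v\to\infty$ shows that the increasing map $z\mapsto Y(1)$ sends $\mathcal N(0,1)$ to $\nu$. The output map $z\mapsto z_K/\tau_K$ is also non-decreasing, because each step has derivative $1-w_kU_{v_k}''\ge0$. Monotone couplings are optimal on the line, so
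\begin{equation}\label{eq:W}
W=\|z_K/\tau_K-Y(1)\|_{L_2}.
\end{equation}

From $|J|\le\frac18$ we get $|z_K-z|\le\tau_K/8$ and $|Y(1)-z|\le\frac18$. Thus $W\ge\zeta-\frac14$, which proves the theorem when $\zeta>\frac12$. From now on let $\zeta\le\frac12$, so that $\frac23\le\tau_K\le2$. By \eqref{eq:adm},
\begin{equation}\label{eq:tau}
\tau_k=\tau_K\Pi_k\ge\frac{\tau_K}{1+v_k}\quad(k\ge0),\qquad\text{and therefore}\qquad \varrho_k\le\frac32 .
\end{equation}

\textbf{Step 3: an inequality between quadrature errors.} Define
\[
I_j=\sum_k\Delta_k\varrho_k^{5-j}\tau_k^j-\frac{\tau_K^6}6\quad(j=0,1,2),\qquad Q=\sum_k\tau_{k+1}^4\Delta_k^2,
\]
and
\[
S_k=\Delta_k(\varrho_k+\tau_{k+1})^4\big(|\varrho_k-\tau_k|+\Delta_k\big),\qquad S=\sum_kS_k .
\]
Clearly $Q\le S$. Comparing each summand with $\int_{\tau_k}^{\tau_{k+1}}\tau^5\dd\tau$ gives $|I_j|\le CS$. We claim the reverse bound
\begin{equation}\label{eq:key}
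S\le C\big(|I_0|+|I_1|+\zeta\big).
\end{equation}

Let $Q'=\tau_K^6/6-\sum_k\Delta_k\tau_k^5=\sum_k\int_{\tau_k}^{\tau_{k+1}}(\tau^5-\tau_k^5)\dd\tau$. Then $Q/64\le Q'\le5Q/2$. By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:amgm}
4I_0-5I_1=Q'+\sum_k\Delta_k\big(4\varrho_k^5-5\varrho_k^4\tau_k+\tau_k^5\big)\ge Q' .
\end{equation}
Treating the cases $|\varrho_k-\tau_k|\le\Delta_k$ and $|\varrho_k-\tau_k|>\Delta_k$ separately, we also get
\begin{equation}\label{eq:S}
S\le CQ+C\sum_k\Delta_k|\varrho_k^5-\tau_k^5|
=CQ+C\Big(I_0+Q'+2\sum_k\Delta_k(\tau_k^5-\varrho_k^5)^+\Big).
\end{equation}

It remains to bound the last sum, and here we use $f\ge0$. For $0\le k\le K$ let $\gamma_k=\varrho_k/\tau_k$. The inequality in \eqref{eq:y} gives $(1+v_{k+1})/(1+v_k)\ge(1-2\chi_k)^+$. Therefore
\[
\frac{\gamma_k}{\gamma_{k+1}}=\frac{1+v_{k+1}}{(1+v_k)(1-\chi_k)^2}\ge\frac{(1-2\chi_k)^+}{(1-\chi_k)^2}\ge(1-4\chi_k^2)^+ .
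\]
It follows that $(1-\gamma_k)^+\le(1-\gamma_{k+1})^++4\chi_k^2$. Also $(1-\gamma_K)^+=(1-\tau_K^{-2})^+\le2\zeta$. Using $(1-\gamma^5)^+\le5(1-\gamma)^+$ and exchanging the order of summation,
\[
\sum_k\Delta_k(\tau_k^5-\varrho_k^5)^+
\le5\sum_{k\ge0}\Delta_k\tau_k^5\Big(2\zeta+4\sum_{j\ge k}\chi_j^2\Big)
\le C\zeta+C\sum_{j\ge0}\chi_j^2\tau_{j+1}^6\le C(\zeta+Q).
\]
Together with \eqref{eq:amgm} and \eqref{eq:S}, this proves \eqref{eq:key}.

\textbf{Step 4: expansion of the output.} Let $|z|\le1$. The function $G$ and its first derivatives are $\mathcal O(\kappa)$ on $\mathcal B$. For small $\delta$, both $z_k$ and $Y(\tau)$ therefore stay in $[-2,2]$, within $\mathcal O(\kappa)$ of $z$. The error $\varepsilon_k=z_k-Y(\tau_k)$ satisfies $\varepsilon_{-1}=0$ and
\[
\varepsilon_{k+1}=\varepsilon_k+\mathcal O(\kappa\Delta_k|\varepsilon_k|)+\ell_k,\qquad
\ell_k=\int_{\tau_k}^{\tau_{k+1}}\big[G(\varrho_k,\tau_k,Y(\tau_k))-G(\tau,\tau,Y(\tau))\big]\dd\tau .
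\]
The two arguments of $G$ differ by $\mathcal O(|\varrho_k-\tau_k|+\Delta_k)$. By \eqref{eq:rem}, replacing $G$ by $\kappa G_0$ changes $\ell_k$ by $\mathcal O(\kappa\delta S_k)$. Replacing $Y(\tau)$ by $Y(\tau_k)$ then changes it by $\mathcal O(\kappa^2S_k)$. What remains is a polynomial in $Y(\tau_k)$ with coefficients $\mathcal O(\kappa S_k)$. Replacing $Y(\tau_k)$ by $z$ thus costs another $\mathcal O(\kappa^2S_k)$. As $\kappa\le\delta$, we obtain
\[
\ell_k=\kappa\int_{\tau_k}^{\tau_{k+1}}\big[G_0(\varrho_k,\tau_k,z)-G_0(\tau,\tau,z)\big]\dd\tau+\mathcal O(\kappa\delta S_k),
\qquad \ell_k=\mathcal O(\kappa S_k).
\]
The discrete Gr\"onwall inequality gives $\max_k|\varepsilon_k|=\mathcal O(\kappa S)$. Summing the recursion then gives
\[
\varepsilon_K=\kappa\big(I_0z^5-10I_1z^3+15I_2z\big)+\mathcal O(\kappa\delta S).
\]
Moreover $Y(\tau_K)-Y(1)=\mathcal O(\kappa\zeta)$ and $Y(1)=z+\mathcal O(\kappa)$. Hence, uniformly for $|z|\le1$,
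\begin{equation}\label{eq:exp}
\frac{z_K}{\tau_K}-Y(1)=\frac\kappa{\tau_K}\big(I_0z^5-10I_1z^3\big)+Bz+\mathcal O(\kappa\delta S+\kappa\zeta),
\qquad B=\frac{1+15\kappa I_2}{\tau_K}-1 .
\end{equation}

\textbf{Step 5: absorbing the remainder.} Put $\Xi=\kappa|I_0|+\kappa|I_1|+|B|$. By \eqref{eq:key} and $|I_2|\le CS$,
\[
\zeta\le|B|+C\kappa S\le C\Xi+C\kappa\zeta .
\]
For small $\delta$ this gives $\zeta\le C\Xi$, and then \eqref{eq:key} gives $\kappa S\le C\Xi$. The remainder in \eqref{eq:exp} is thus $\mathcal O(\delta\Xi)$. The functions $z,z^3,z^5$ are linearly independent in $L_2([-1,1],\varphi)$, so \eqref{eq:W} yields $W\ge(c-C\delta)\Xi$.

Now fix $\delta$ small enough, and with it $\xi$ and $\kappa$. None of these depends on $K$ or on the schedule. We obtain $W\gtrsim Q+\zeta$.

Finally, $\tau_K^3\le3\sum_k\tau_{k+1}^2\Delta_k$, so the Cauchy--Schwarz inequality gives $Q\ge\tau_K^6/(9(K+1))$. By \eqref{eq:y} and \eqref{eq:tau}, we also have $Q\ge\sum_{k\ge0}\chi_k^2\tau_{k+1}^6\ge\tau_K^6V/4$. Since $\tau_K\ge\frac23$, the theorem follows.\qed

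\section{Additional Technical Proofs}

We use Guan's bound \cite{Guan} in the following form; see also \cite{KL}. If $\bx$ is a log-concave vector in $\R^d$ with mean zero and covariance $I_d$, then for all $v>0$,
\begin{equation}\label{eq:guan}
\E\big\|\Cov(\bx\mid\bx+\sqrt v\,\bZ)\big\|_F^2\le Cd .
\end{equation}
In the language of stochastic localization, this is $\E\tr(A_s^2)\le Cd$ at time $s=1/v$.

\begin{lemma}\label{lem:lc}
Let $p_0$ be centered and log-concave with covariance $\Sigma$, and take $m\equiv0$ and $\lambda=0$. Then $H$ is non-increasing, $H\le d$, and $\int_0^\infty H\le\tr\Sigma$. If $\Sigma\preceq I_d$, then also
\[
n(v)^2=\big\|\E[\bx_0\mid\bx_0+\sqrt v\,\bZ]\big\|_{L_2}^2\le\frac{Cd}{1+v},\qquad H(v)\le\frac{Cd}{(1+v)^2}.
\]
\end{lemma}

\begin{proof}
Proposition~\ref{prop:energy} shows that $H$ is non-increasing, and $0\preceq I_d-v\nabla^2U_v\preceq I_d$ gives $H\le d$. By \eqref{eq:DF},
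\[
(n^2)'=-\E\langle\bF,\nabla^*A\rangle=-H.
\]
Backward martingale convergence gives $n(v)\to0$ as $v\to\infty$. Hence $\int_v^\infty H=n(v)^2\le\tr\Sigma$.

If $\Sigma=I_d$, then \eqref{eq:guan} says that $H(v)\le Cd/v^2$, and so $n(v)^2\le Cd/v$.

If $\Sigma\preceq I_d$, take an independent $\mathbf G\sim\mathcal N(0,I_d-\Sigma)$. The previous case applies to $\bx_0+\mathbf G$. Let $\mathbf W=\bx_0+\mathbf G+\sqrt v\,\bZ$, with density $\tilde q$. Gaussian integration by parts gives $\E[\mathbf G\mid\mathbf W]=-(I_d-\Sigma)\nabla\log\tilde q(\mathbf W)$. By \eqref{eq:fisher}, its $L_2$ norm is at most $\sqrt{d/v}$. Therefore $\|\E[\bx_0\mid\mathbf W]\|_{L_2}\le C\sqrt{d/v}$.

Adding independent $\mathcal N(0,\Sigma)$ noise to $\mathbf W$ produces an observation of $\bx_0$ with noise variance $v+1$. By Jensen's inequality, $n(v+1)^2\le Cd/v$. Together with $n^2\le d$, this is the first bound. The second follows from $H\le d$ and $\frac v2H(v)\le n(v/2)^2$.
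\end{proof}

\begin{lemma}\label{lem:E1}
Let $p_0\in\mathcal C(\beta,\lambda)$, or let $p_0$ be as in Lemma~\ref{lem:lc} with $\Sigma\preceq I_d$. For every admissible schedule,
\begin{equation}\label{eq:E1}
\frac{E_1}{\sqrt d}\lesssim\Big(\sum_k\frac{\Gamma_{k+1}^2(\Delta r_k)^3}{r_kR_{k+1}^3}\Big)^{1/2}+\sum_k\Gamma_{k+1}\frac{|w_k-r_k\Delta r_k|}{r_k}.
\end{equation}
In the first case $\Gamma_k\le e^\beta\Pi_k$. In the second case $\Gamma_k=1$, and the constant in \eqref{eq:E1} is absolute. Furthermore,
\begin{equation}\label{eq:w}
|w_k-r_k\Delta r_k|=\frac{(\Delta r_k)^2}2\ \text{ for VE},\qquad
|w_k-r_k\Delta r_k|\le\frac{(\Delta r_k)^2}{2(1+r_kr_{k+1})}\ \text{ for VP}.
\end{equation}
\end{lemma}

\begin{proof}
On $\mathcal C(\beta,\lambda)$, the eigenvalues of $I_d-(\lambda+v)\nabla^2U_v$ lie in $[0,(1+\beta)/(1+v)]$. So in both cases $H(v)\lesssim d/(1+v)^2$ and $\int_0^\infty m^-\lesssim1$. Summation by parts gives
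\[
\sum_kR_{k+1}^3D_k\lesssim d\Big(1+\frac32\int_0^\infty(1+v)^{-3/2}\dd v+\int_0^\infty m(v)^-\dd v\Big)\lesssim d .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:E1}. On $\mathcal C(\beta,\lambda)$, admissibility and \eqref{eq:adm} imply
\[
\frac{1-w_jm(v_j)}{1-w_j/R_j^2}\le1+\beta\Big(\frac1{1+v_{j+1}}-\frac1{1+v_j}\Big).
\]
Taking the product over $j\ge k$ gives $\Gamma_k\le e^\beta\Pi_k$.

The VE identity follows from $2r_k\Delta r_k=v_k-v_{k+1}+(\Delta r_k)^2$. For VP, put $\mu=1-\lambda\in(0,1]$. Then
\[
r_k\Delta r_k-w_k=R_kR_{k+1}-(\mu+r_kr_{k+1}),\qquad (R_kR_{k+1})^2=(\mu+r_kr_{k+1})^2+\mu(\Delta r_k)^2 .
\]
The difference thus lies between $0$ and $\mu(\Delta r_k)^2/(2(\mu+r_kr_{k+1}))$, which is at most the stated bound.
\end{proof}

\section{Derivation of Results in Section~\ref{sec:ex}}

The formulas for $w_k$ give
\begin{equation}\label{eq:Pi}
\Pi_k=\frac1{R_k}\prod_{j\ge k}\cosh h_j\ \text{ for VE},\qquad \Pi_k=\frac1{R_k}\ \text{ for VP}.
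\end{equation}
We also have $\sum_kh_k=\log R_0$ and $\sum_kh_k/R_k\le\sum_k(R_{k+1}^{-1}-R_k^{-1})\le1$.

\subsection{Proof of Corollary~\ref{cor:table}}

Suppose that $h_k\le1$ for all $k$, and in the VE case that $\sum_kh_k^2\le1$. Since $\lambda>0$, we then have
\[
r_k\asymp r_{k+1}\asymp R_k\asymp R_{k+1},\qquad \Delta r_k\lesssim R_kh_k,\qquad \Gamma_k\lesssim1/R_k.
\]
The first term on the right of \eqref{eq:E1} is at most a constant times $(\sum_k(h_k/R_k)^3)^{1/2}\le\max_kh_k/R_k$. By \eqref{eq:w}, the second is $\mathcal O(\sum_kh_k^2)$ for VE and $\mathcal O(\sum_kh_k^2/R_k^2)$ for VP. Theorem~\ref{thm:main} therefore gives
\begin{align*}
\text{VE:}\quad\W(\Law(\bu_K),p_0)&\lesssim\sqrt d\,\Big(\frac1{R_0}+\max_k\frac{h_k}{R_k}+\sum_kh_k^2\Big)+MR_0,\\
\text{VP:}\quad\W(\Law(\bu_K),p_0)&\lesssim\sqrt d\,\Big(\frac1{R_0}+\max_k\frac{h_k}{R_k}\Big)+M\log R_0 .
\end{align*}
Choose $T$ so that $R_0$ is a large constant times $N$. In each case below, take $\eta$ to be a small constant times the stated order.
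\begin{itemize}
\item For $f\equiv0$ and $g=ae^{bt}$, we have $T\asymp\log N$, $h_k\lesssim\eta$ and $\sum_kh_k^2\lesssim\eta\log N$. Take $\eta\asymp1/(N\log N)$.
\item For $f\equiv0$ and $g=(b+at)^c$, we have $T\asymp N^{2/(2c+1)}$ and $h_k\lesssim\eta/(1+t_{k+1})$. Thus $\sum_kh_k^2\lesssim\eta$. Take $\eta\asymp1/N$.
\item For $g^2=2f=(b+at)^\rho$, we have $T\asymp(\log N)^{1/(\rho+1)}$ and $h_k\le\eta f(t_k)$. The function $f\alpha$ is bounded on $[0,\infty)$, so $h_k/R_k\lesssim\eta$. Take $\eta\asymp1/N$. The same argument applies to constant $f$, with $T\asymp\log N$.
\end{itemize}
For large $N$, these choices meet the conditions on $h_k$, and $K=T/\eta$ has the claimed order.\qed

\subsection{Proof of Corollary~\ref{cor:opt}}

Here $\lambda=0$, $r_k=\sigma_k$, $\sigma_0=K$ and $\eta\le\min(1/K,1-T)$. Put $\bar t_k=\min(t_k,1-t_k)$.

For $k\le K-2$, formula \eqref{eq:cubic} gives $\sigma_k/\sigma_{k+1}\le64$ and $\log(\sigma_k/\sigma_{k+1})\le9\eta/\bar t_k$. For $k=K-1$, we have $\sigma_k\le1$ and $\bar t_k=\eta$. So for every $k<K$,
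\[
\frac{\Delta r_k}{\sigma_k}\le\frac{9\eta}{\bar t_k},\qquad R_{k+1}\asymp R_k,\qquad 1+\sigma_k\sigma_{k+1}\asymp R_k^2 .
\]
Both $\sigma_k^2/R_k^3$ and $\sigma_k/R_k^2$ are at most $\min(\sigma_k,1/\sigma_k)\le8\bar t_k^{\,3}$. With \eqref{eq:w}, this yields
\[
\frac{(\Delta r_k)^3}{r_kR_{k+1}^3}\lesssim\eta^3,\qquad\frac{|w_k-r_k\Delta r_k|}{r_k}\lesssim\eta^2 .
\]
The factors $\Gamma_k$ are bounded, so \eqref{eq:E1} gives $E_1\lesssim\sqrt d/K$. Note also that $\alpha_kw_k=R_k-R_{k+1}$.

In case (i), Lemma~\ref{lem:lc} bounds the initialization term by $C\sqrt d/K$, and $E_2\le(R_0-1)M\le KM$. In case (ii), $\Gamma_k\le e^\beta/R_k$. The initialization term is then at most $e^\beta\sqrt{\beta d}/K$, and $E_2\lesssim M\sum_kh_k\le M\log(2K)$.\qed

\subsection{Proof of Corollary~\ref{cor:trace}}

Let $\sigma_*=\vartheta/(K\sqrt d)$ and $h=\log(dK^2)/(K-1)\le1$. Take $T=K$, so $\eta=1$. Set $(f,g)=(0,\sigma_*)$ on $[0,1]$ and $(f,g)=(h,\sigma_*\sqrt{2h})$ on $(1,K]$.

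For $t\ge1$, we then have $\sigma(t)=\sigma_*e^{h(t-1)}$ and $\alpha(t)=\sigma_*/\sigma(t)$. In particular $\sigma_0=\vartheta K\sqrt d$. For $k\le K-2$, formula \eqref{eq:y} gives $w_k=\sigma_k(\sigma_k-\sigma_{k+1})$, which is the DDIM step \cite{DDIM}. The schedule is admissible.

Apply Theorem~\ref{thm:main} with $m\equiv0$ and $\lambda=0$. Lemma~\ref{lem:lc}, applied to $\bx_0/\vartheta$, bounds the initialization term by $C\sqrt d\,\vartheta^2/\sigma_0=C\vartheta/K$. The last step contributes at most $\sigma_*\sqrt d=\vartheta/K$ to $E_1$. In all other steps, the second part of $E_1$ vanishes. Since $H$ is non-increasing,
\[
\sum_kv_{k+1}D_k\le\int_0^\infty H(v)\dd v\le\vartheta^2 .
\]
By the Cauchy--Schwarz inequality, those steps contribute at most
\[
\frac\vartheta2\Big(\sum_{k\le K-2}\frac{(\sigma_k-\sigma_{k+1})^3}{\sigma_k\sigma_{k+1}^2}\Big)^{1/2}\lesssim\vartheta\sqrt{Kh^3}\lesssim\frac{\vartheta\log^{3/2}(dK)}K .
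\]
Adding the three contributions proves the corollary.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}

The class $\mathcal C(\beta,\lambda)$ contains $\nu^{\otimes d}$ and $\mathcal N(\mathbf 1,I_d)$, where $\mathbf 1=(1,\dots,1)$. For large $N$, Theorem~\ref{thm:lower} applied to the first gives
\[
\frac1K+\zeta+V\lesssim\frac1N .
\]
This settles the last row of the table. For the second distribution, the mean of the output is $(1-\Pi_0)\mathbf 1$, so $\Pi_0\le1/N$. By \eqref{eq:Pi}, $R_0\ge N$ for every VE or VP schedule.

Fix one of the first four rows. The bound $R_0\ge N$ forces $T$ to be at least of the order used in the proof of Corollary~\ref{cor:table}. In particular $T\ge2$ for large $N$.

If $\eta\ge1$, the last summand of $V$ is at least $(v(1)/(1+v(1)))^2$, which is impossible for large $N$. Hence $\eta<1$. The last $\lceil1/\eta\rceil\le2/\eta$ steps then cover the time interval $[0,1]$ and lie within $[0,2]$. The Cauchy--Schwarz inequality gives $V\gtrsim\eta$. Thus $K=T/\eta\gtrsim NT$, which settles the second, third and fourth rows.

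Finally, take any VE schedule. By \eqref{eq:Pi},
\[
1+\zeta\ge\frac{\sigma_0}{R_0}\prod_k\cosh h_k\ge\Big(1-\frac1{N^2}\Big)\Big(1+\frac12\sum_kh_k^2\Big).
\]
Hence $\sum_kh_k^2\lesssim1/N$. On the other hand, $\sum_kh_k^2\ge(\log R_0)^2/K\ge(\log N)^2/K$. Therefore $K\gtrsim N\log^2N$, which also settles the first row.\qed

\end{document}
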